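# FROM A CONSERVATION LAW TO EXACT CONVERGENCE BEYOND THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent often makes progress while the largest Hessian eigenvalue lies above the threshold $2/\eta$ and only the curvature averaged along each step stays at the threshold. We solve this regime exactly on a two-layer linear network with renormalized hidden weights, zero labels and the classical readout step. In every dimension and for every hidden-layer step size, the discrete dynamics conserve a matrix. This gives the loss in closed form and identifies the full Hessian spectrum of the selected minimum. We then derive the training curve of a randomly initialized network with one input, $p$ outputs and proportional width. For a number of steps proportional to $p$, a positive fraction of the spectrum is unstable and the sharpness exceeds $2/\eta$ by a factor that can be arbitrarily large. Meanwhile, the averaged directional sharpness is asymptotically $2/\eta$ at almost every step, and the loss follows an explicit curve to zero. We compute the cumulative margin and the iteration complexity, including their constants. The late-time convergence rate is the mean spacing of the initial tangent-kernel eigenvalues at the threshold.

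## 1 INTRODUCTION

On a quadratic objective, gradient descent (GD) with step size $\eta$ is unstable once the sharpness, meaning the largest Hessian eigenvalue, exceeds $2/\eta$. Neural networks nevertheless train at and above this value, at the *Edge of Stability* (EoS) (Cohen et al., 2021). Anonymous (2027) argue that progress there is governed by the *averaged directional sharpness* $\tilde\lambda^t$, the curvature averaged over the executed step. In their experiments, $\tilde\lambda^t$ oscillates around $2/\eta$ while the sharpness remains above it. They turn lower bounds on a *cumulative margin*, built from $\tilde\lambda^t$, into convergence rates.

The gap between the two curvatures need not be small. Median values of $\eta\lambda_{\max}$ as large as 35 and 305 have been reported in full-batch language-model training, with the directional sharpness still near $2/\eta$ (arXiv:2612.40275). Theory has mostly treated small excursions above the threshold, or a few unstable directions. For instance, the examples of Anonymous (2027) lie near a minimizer whose sharpness is exactly $2/\eta$. We therefore ask: *can GD converge while a macroscopic part of the spectrum stays unstable, and what then sets its speed?*

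We answer both questions for a normalized two-layer linear network, in units where $\eta=1$. The starting point is a conservation law for the discrete dynamics. If $W_t$ is the readout matrix and $S_t=W_tW_t^\top$, then

$$S_t+S_{t+1}^{-1}\quad\text{does not depend on }t.$$

No step size or amplitude is assumed small. The law gives the loss at every step in closed form (Theorem 1). For a single input, the losses and gradient norms also form a tridiagonal matrix whose isolated eigenvalues encode exactly the unstable spectrum of the neural tangent kernel (NTK) (Theorem 2).

Our main result, Theorem 5, concerns Gaussian initialization with $p$ outputs and proportional width. Write $1+\Lambda$ for the top NTK eigenvalue, so that the threshold is $\Lambda=1$, and let $\varrho$ be the spectral density of $S_0$. As $p\to\infty$, time and loss satisfy

$$\frac tp=\int_\Lambda^\infty\frac{(\lambda+1)\,\varrho(\lambda)\,d\lambda}{\sqrt{(\lambda-\Lambda)(\lambda-1/\Lambda)}},\qquad f=\frac{(\Lambda-1)^2}{4\Lambda}.$$

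Along the whole curve, the Hessian sharpness exceeds 2 and the averaged sharpness equals 2. Reaching a small loss $\varepsilon$ takes about $p\,\varrho(1)\log(1/\varepsilon)$ steps (Corollary 6). The speed is thus set by the density of eigenvalues at the threshold.

To our knowledge, this is the first exact convergence law for GD with extensively many unstable directions and an arbitrarily large excess of sharpness. Related work and the sources of our techniques are discussed in Appendix A.

## 2 FROM A CONSERVATION LAW TO AN EXACT SOLUTION

### 2.1 THE NETWORK AND ITS LOSS DYNAMICS

The network has $d$ inputs, $n$ hidden units and $p$ outputs, with $n\ge p+d$. For whitened inputs and zero labels, its squared loss is

$$f(W,V)=\tfrac12\big\|WV(V^\top V)^{-1/2}\big\|_F^2,\qquad W\in\mathbb R^{p\times n},\quad V\in\mathbb R^{n\times d}. \tag{1}$$

For $d=1$ this is $\frac12\|Wv\|^2/\|v\|^2$, a normalized multi-output version of the catapult model of Lewkowycz et al. (2020).

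Starting from $V_0^\top V_0=I$, we take a simultaneous GD step with $\eta=1$ and then renormalize:

$$(W_{t+1},\widehat V_{t+1})=(W_t,V_t)-g_t,\qquad V_{t+1}=\widehat V_{t+1}\big(\widehat V_{t+1}^\top\widehat V_{t+1}\big)^{-1/2}, \tag{2}$$

where $g_t:=\nabla f(W_t,V_t)$. For $d=1$, this is the usual training of scale-invariant weights on the sphere (Kodryan et al., 2022).

**Remark 1 (Step sizes).** The loss is 1-smooth in $W$, so the readout takes the classical $1/L$ step. Giving the hidden layer any step size $\eta_V>0$ is equivalent to replacing $W$ by $\sqrt{\eta_V}\,W$ in (2). Since $W_0$ is arbitrary, every hidden-layer step size is covered.

Write $\theta_t=(W_t,V_t)$ and $f_t=f(\theta_t)$. Following Anonymous (2027), set

$$\tilde\lambda^t:=\frac{2}{\|g_t\|^2}\int_0^1(1-u)\,\nabla^2f(\theta_t-ug_t)[g_t,g_t]\,du,$$

and let $M^g_{s:T}$ be the average of $1-\tilde\lambda^t/2$ over $s\le t<T$ with weights $\|g_t\|^2$. Renormalization does not change $f$, so their identities hold here:

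$$f_t-f_{t+1}=\Big(1-\frac{\tilde\lambda^t}2\Big)\|g_t\|^2,\qquad M^g_{s:T}=\frac{f_s-f_T}{\sum_{t=s}^{T-1}\|g_t\|^2}. \tag{3}$$

Let $S_t:=W_tW_t^\top$ and $R_t:=W_tV_t$. Differentiating (1) gives

$$\nabla_Wf=R_tV_t^\top,\qquad \nabla_Vf=(I-V_tV_t^\top)W_t^\top R_t.$$

In particular $\|g_t\|^2\ge2f_t$, which is a Polyak–Łojasiewicz (PL) inequality with constant 1. Moreover, $W_{t+1}=W_t(I-V_tV_t^\top)$ and $\widehat V_{t+1}=V_t-W_{t+1}^\top R_t$. Since $W_{t+1}V_t=0$, we obtain the closed recursion

$$S_{t+1}=S_t-R_tR_t^\top,\qquad R_{t+1}=-S_{t+1}R_t\big(I+R_t^\top S_{t+1}R_t\big)^{-1/2}. \tag{4}$$

A small residual is multiplied by approximately $-S_{t+1}$, so we call the eigenvalues of $S_t$ above 1 *unstable*.

### 2.2 CONVERGENCE AT EVERY SCALE

**Definition 1.** An initialization is *generic* if $S_1$ is invertible and no eigenvector of $S_0$ is orthogonal to all columns of $R_0$.

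For each $V_0$, almost every $W_0$ is generic. Indeed, $W_1$ and $R_0$ are complementary linear coordinates of $W_0$, and $S_1$ is invertible with simple spectrum for almost every $W_1$.

**Theorem 1.** *Consider (2) from a generic initialization of any size.*

*(i) The matrix $C:=S_t+S_{t+1}^{-1}$ is the same for all $t\ge0$, and $C\succ2I$.*

*(ii) Let $Z:=\frac12\big(C+\sqrt{C^2-4I}\big)$ and $N:=(Z-Z^{-1})^{-1}$. Then $K:=(S_0-Z^{-1})^{-1}-N$ is well defined and positive definite, and*

$$S_t=Z^{-1}+\big(N+Z^tKZ^t\big)^{-1},\qquad f_t=\tfrac12\operatorname{tr}(S_t-S_{t+1}). \tag{5}$$

*(iii) The iterates converge to a global minimizer, and $f_t=O(\lambda_{\min}(Z)^{-2t})$. The nonzero Hessian eigenvalues at the limit are those of $I+Z^{-1}$, each repeated $d$ times.*

The proof is in Appendix B. The matrix $C=Z+Z^{-1}$ differs from $S_1+S_1^{-1}$ by a matrix of rank at most $d$. Up to this perturbation, training replaces every unstable eigenvalue $\lambda$ by $1/\lambda$ and keeps every stable one.

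## 3 ROUTE FROM THE LOSS CURVE TO THE SHARPNESS

Formula (5) does not directly show what happens when many eigenvalues are unstable at once. For that purpose we use a second representation.

From now on $d=1$ and the initialization is generic. We write $r_t=W_tv_t$ and $\Lambda_t:=\lambda_{\max}(S_t)$. The NTK at step $t$ is $I+S_{t+1}$. Define

$$a_t:=\sqrt{1+\|g_t\|^2-2f_t},\qquad b_t:=2+2f_t,\qquad E(z):=z+2+\frac1z.$$

The losses and gradient norms from step $T$ onwards form the bounded Jacobi matrix

$$J_T:=\begin{pmatrix}b_T&a_T&&\\a_T&b_{T+1}&a_{T+1}&\\&a_{T+1}&b_{T+2}&\ddots\\&&\ddots&\ddots\end{pmatrix},$$

which acts on $\ell^2$ with basis $e_T,e_{T+1},\dots$

**Theorem 2.** *For every $T\ge0$, the spectrum of $J_T$ outside $[0,4]$ consists exactly of the numbers $E(\lambda)$, where $\lambda>1$ is an eigenvalue of $S_T$. If $u$ is the corresponding unit eigenvector of $S_T$, the spectral measure of $J_T$ at $e_T$ gives $E(\lambda)$ the mass $\lambda^{-1}(1-\lambda^{-2})\langle u,r_T\rangle^2$.*

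The next result controls how fast the instability is removed. Write $\log_+x:=\max(\log x,0)$.

**Proposition 3.** *(i) For every $T\ge1$,*

$$\Big|\sum_{t=0}^{T-1}\log a_t-\operatorname{tr}\log_+S_1+\operatorname{tr}\log_+S_{T+1}\Big|\le\tfrac12\log(2+\Lambda_0). \tag{6}$$

*(ii) Let $1\le T_1<T_2$, $y>\max(1,\Lambda_{T_1-1})$ and $B=E(y)$. Then*

$$\frac1{4B^2}\sum_{t=T_1}^{T_2-2}\Big[\Big(a_t-\frac B4\Big)^2+\Big(b_t-\frac B2\Big)^2\Big]\le\sum_{t=T_1}^{T_2-1}\log\frac{B}{4a_t}+\log B. \tag{7}$$

Part (i) says that, up to a bounded total error, step $t$ removes an amount $\log a_t$ of the total instability $\operatorname{tr}\log_+S$. Part (ii) is a speed limit: the average amount removed per step is essentially at most $\log(B/4)$. A trajectory that nearly attains this limit has nearly constant loss and gradient norm.

We also need the true Hessian. Let $\kappa_t$ be the largest eigenvalue of $\nabla^2f(\theta_t)$ restricted to directions tangent to $\|v\|=1$. The unrestricted sharpness is at least $\kappa_t$.

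**Lemma 4.** *The sharpness $\kappa_t$ is the unique $\kappa>1$ such that*

$$\kappa-1+2f_t(1-1/\kappa)^2=\Lambda_{t+1}.$$

*In particular, $\kappa_t\ge1+\Lambda_{t+1}-2f_t$.*

These three results are proved in Appendix C.

## 4 WIDE NETWORKS THAT CONVERGE BEYOND THE EDGE

Let $v_0$ be a deterministic unit vector and let $W_0$ have independent $\mathcal N(0,\sigma^2/n)$ entries, obtained by scaling a corner of one infinite Gaussian array. Let $p<n$ tend to infinity with $p/n\to c\in(0,1]$. The limiting spectral density of $S_0$ is the Marchenko–Pastur density

$$\varrho(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi c\sigma^2\lambda}\quad\text{on }(\lambda_-,\lambda_+),\qquad\lambda_\pm=\sigma^2(1\pm\sqrt c)^2.$$

We assume that the threshold lies inside the spectrum, that is, $\lambda_-<1<\lambda_+$. For $c=1$, this allows every $\lambda_+>1$. Define

$$\Theta(x):=\int_x^{\lambda_+}\frac{(\lambda+1)\,\varrho(\lambda)\,d\lambda}{\sqrt{(\lambda-x)(\lambda-1/x)}},\qquad 1<x\le\lambda_+. \tag{8}$$

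We show in Appendix D.1 that $\Theta$ is a continuous decreasing bijection onto $[0,\infty)$. Let $\Lambda(\tau)$ be its inverse, and put

$$\ell(\tau):=\frac{(\Lambda(\tau)-1)^2}{4\Lambda(\tau)}.$$

Finally, let $\kappa(\tau)>1$ solve $\kappa-1+2\ell(1-1/\kappa)^2=\Lambda$. Then $\ell$ decreases strictly to zero, while $\kappa\ge2+\frac12(\Lambda-1/\Lambda)>2$ for every $\tau$.

**Theorem 5.** *Almost surely, the following hold as $p\to\infty$, for all $0<\tau_0<L<\infty$.*

*(i) Uniformly over $t\le Lp$, we have $\Lambda_t=\Lambda(t/p)+o(1)$, and the fraction of unstable eigenvalues of $S_t$ is bounded away from zero.*

*(ii) There is a set $\mathcal T_p$ containing all but $o(p)$ of the steps $t\le Lp$ on which, uniformly,*

$$f_t=\ell+o(1),\qquad\|g_t\|^2=4\ell+\ell^2+o(1),\qquad\kappa_t=\kappa+o(1),\qquad\tilde\lambda^t=2+o(1).$$

*Here $\ell$ and $\kappa$ are evaluated at $t/p$.*

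*(iii) Without excluding any step, $\sup_{t\ge\tau_0p}f_t\le2\ell(\tau_0)+o(1)$, and*

$$\kappa_t\ge3-\frac1{\Lambda(t/p)}-o(1)\qquad\text{uniformly over }\tau_0p\le t\le Lp.$$

*Proof sketch:* A test polynomial shows that the eigenvectors of $J_0$ with eigenvalues above $E(\Lambda(\tau))$ are concentrated on the first $\tau p$ coordinates. By Theorem 2, this bounds $\Lambda_t$ from above, and (7) then bounds the speed at which instability is removed. Integrated over time, this speed limit equals exactly the total amount that (6) requires. The limit must therefore be attained at almost all times, and (7) determines the loss and gradient norm. The full proof is in Appendix D.

**Corollary 6.** *Almost surely, the following hold.*

*(i) If $s,T\in\mathcal T_p$, $s/p\to\tau_1$ and $T/p\to\tau_2>\tau_1$, then*

$$p\,M^g_{s:T}\longrightarrow\frac{\ell(\tau_1)-\ell(\tau_2)}{\int_{\tau_1}^{\tau_2}(4\ell+\ell^2)\,d\tau}>0.$$

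*(ii) Let $T_\varepsilon$ be the last step at which $f_t>\varepsilon$. Then*

$$\lim_{\varepsilon\to0}\ \limsup_{p\to\infty}\left|\frac{T_\varepsilon}{p\,\varrho(1)\log(1/\varepsilon)}-1\right|=0.$$

Thus any fixed accuracy is reached while the sharpness is still above the threshold. The late-time rate $1/(p\varrho(1))$ is the mean spacing of the initial NTK eigenvalues at $2/\eta$.

The corollary also limits what a general margin theory can achieve. Here the initial loss and the sharpness are bounded, and the PL constant is at least 1, uniformly in $p$. Yet the margin over $T-s\asymp p$ steps has order $1/p$. A bound $M^g_{s:T}\ge c_0(T-s)^{-\beta}$ with $\beta<1$, of the type studied by Anonymous (2027), must therefore have $c_0=O(p^{\beta-1})$.

**Remark 2.** For $c=\sigma=1$, the curve starts from NTK eigenvalue 5, Hessian sharpness $\kappa(0)\approx4.33$ and loss $9/16$. Each late-time reduction of the loss by a factor $e$ takes about $\sqrt3\,p/(2\pi)$ steps. Renormalization does not remove the instability: on $\mathcal T_p$, the matrix multiplying $r_t$ in (4) has norm $4\Lambda^2/(\Lambda+1)^2+o(1)$, which exceeds 1.

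## 5 DISCUSSION AND FUTURE WORK

In this network, the averaged sharpness stays at the threshold however large the top eigenvalue is. The top eigenvalue determines the height of the loss, and the distribution of the unstable eigenvalues determines how fast the loss falls.

The exact solution uses linearity, zero labels, renormalization and the unit readout step. We do not prove that the limit curve persists without them. Since $S_t$ decreases, the model describes convergence from above the threshold and has no progressive sharpening.

Within the model, two cases remain open. One is the wide limit for $d>1$, where Theorem 1 still applies. The other is $\lambda_->1$, where (8) is no longer monotone. There we expect, but have not proved, loss oscillations that survive the wide limit.

## REFERENCES

K. Ahn, J. Zhang, and S. Sra. Understanding the unstable convergence of gradient descent. *ICML*, 2022.

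W. N. Anderson, T. D. Morley, and G. E. Trapp. Positive solutions to $X=A-BX^{-1}B^*$. *Linear Algebra Appl.*, 134, 1990.

Anonymous. From the edge of stability to convergence theory. Under review at *ICLR*, 2027.

arXiv:2612.40275. The limits of quadratic intuition: Hessian rotation in large-step LLM optimization.

B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39, 2001.

R. Berthier. The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow. arXiv:2609.01034, 2026.

J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

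P. Deift and K. T.-R. McLaughlin. A continuum limit of the Toda lattice. *Mem. Amer. Math. Soc.*, 131, 1998.

H. Dette and W. J. Studden. *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis*. Wiley, 1997.

P. D. Dragnev and E. B. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.*, 72, 1997.

E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.

S. Geman. A limit theorem for the norm of random matrices. *Ann. Probab.*, 8, 1980.

T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.

I. Hur, M. McBride, and C. Remling. The Marchenko representation of reflectionless Jacobi and Schrödinger operators. *Trans. Amer. Math. Soc.*, 368, 2016.

M. Kodryan, E. Lobacheva, M. Nakhodnov, and D. Vetrov. Training scale-invariant neural networks on the sphere can happen in three regimes. *NeurIPS*, 2022.

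A. B. J. Kuijlaars. Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.*, 22, 2000.

P. D. Lax and C. D. Levermore. The small dispersion limit of the Korteweg–de Vries equation, I. *Comm. Pure Appl. Math.*, 36, 1983.

A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari. The large learning rate phase of deep learning: The catapult mechanism. arXiv:2003.02218, 2020.

S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. *ICLR*, 2026.

E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. *NeurIPS*, 2025.

L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

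V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 72, 1967.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187, 1996.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

B. Simon. Regularity and the Cesàro–Nevai class. *J. Approx. Theory*, 156, 2009.

F. Triggiano. Averaging principles for central flows at the edge of stability. arXiv:2612.30515, 2026.

L. Zhu, C. Liu, A. Radhakrishnan, and M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787, 2022.

## APPENDIX

## A RELATED WORK

**Directional curvature.** Ahn et al. (2022) studied curvature along the update in unstable training. The loss identity (3) appears in Litman (2026) and Anonymous (2027). The latter derive margin bounds from a $k$-step descent condition, and construct an example whose sharpness approaches the threshold from above within a small neighborhood of a minimizer. We compute the margin from the initialization, far from any minimizer and with no assumption on the trajectory.

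**Dynamics near the threshold.** Self-stabilization (Damian et al., 2023) and central flows (Cohen et al., 2025) describe GD through oscillations around the set where the sharpness is at most $2/\eta$. Berthier (2026) gives a formal derivation with several critical eigenvalues, and Triggiano (2026) proves an averaging principle with one unstable direction. Local convergence results include MacDonald et al. (2025), MacDonald & Vidal (2026) and Gan (2026). In Theorem 5, the excess sharpness is not a small parameter and the number of unstable directions diverges.

**Solvable models.** Lewkowycz et al. (2020) and Zhu et al. (2022) analyze catapults for a single example or low-dimensional data. Without normalization, finite steps break the balancedness law of gradient flow (see Hofmann, 2026), and large steps can produce chaos (Liang & Montúfar, 2026). We are not aware of an earlier appearance of the conservation law in Theorem 1.

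**Techniques.** The iteration $S\mapsto(C-S)^{-1}$ is a classical matrix Riccati recursion (Anderson et al., 1990). The resolvent formula behind Theorem 2 has the form of Marchenko's representation of reflectionless Jacobi matrices (Hur et al., 2016). Formula (8) is an Abel transform of the kind found in small-dispersion limits (Lax & Levermore, 1983; Deift & McLaughlin, 1998).

Our test polynomials follow the analysis of Lanczos and conjugate gradients by Kuijlaars (2000) and Beckermann & Kuijlaars (2001), which builds on Rakhmanov (1996). The separation property in Lemma 7(c) is of the type used by Dragnev & Saff (1997). Inequality (7) is a finite-window form of a principle of Simon (2009), proved with a variant of canonical moments (Dette & Studden, 1997). Our contribution is to show that GD has this structure and to deduce its convergence law.

## B PROOF OF THEOREM 1

Call a vector $u$ *silent* if it is an eigenvector of $S_1$ and $R_0^\top u=0$. Such a vector is also an eigenvector of $S_0$, so genericity excludes it.

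**Conservation.** If $S_{t+1}\succ0$, then (4) and the Woodbury identity give

$$S_{t+2}=S_{t+1}-S_{t+1}R_t\big(I+R_t^\top S_{t+1}R_t\big)^{-1}R_t^\top S_{t+1}=\big(S_{t+1}^{-1}+R_tR_t^\top\big)^{-1}. \tag{9}$$

By induction, every $S_t$ is positive definite. Substituting $R_tR_t^\top=S_t-S_{t+1}$ gives $S_{t+1}+S_{t+2}^{-1}=S_t+S_{t+1}^{-1}$. Thus $C$ is constant, and

$$C=S_{t+1}+S_{t+1}^{-1}+R_tR_t^\top\succeq2I+R_tR_t^\top. \tag{10}$$

A nonzero vector with $u^\top Cu=2\|u\|^2$ would satisfy $S_1u=u$ and $R_0^\top u=0$, and so would be silent. Hence $C\succ2I$ and $Z\succ I$.

**The limit.** The matrices $S_t$ decrease, and $S_{t+1}\succeq C^{-1}$. They therefore converge to some $S_\infty\succ0$ with $S_\infty+S_\infty^{-1}=C$.

Suppose that $S_\infty u=zu$ with $\|u\|=1$ and $z>1$. Put $s_t=u^\top S_tu$, so that $s_0\ge s_1\ge z$. By Cauchy–Schwarz,

$$z+\frac1z=s_0+u^\top S_1^{-1}u\ \ge\ s_0+\frac1{s_1}\ \ge\ s_1+\frac1{s_1}\ \ge\ z+\frac1z.$$

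Equality in the first inequality makes $u$ an eigenvector of $S_1$. Equality in the second gives $R_0^\top u=0$. Thus $u$ is silent, a contradiction. It follows that $S_\infty\preceq I$, and hence $S_\infty=Z^{-1}$.

**The closed form.** Let $D_t:=S_t-Z^{-1}=\sum_{j\ge t}R_jR_j^\top$. If $D_0u=0$, then $R_j^\top u=0$ and $S_ju=Z^{-1}u$ for every $j$. The second equation in (4) then gives $R_j^\top Z^{-1}u=0$ for every $j$. So $\ker D_0$ is invariant under $Z^{-1}$, and it would contain a silent vector if it were nontrivial. Hence $D_0\succ0$.

Conservation reads $S_{t+1}=(Z-D_t)^{-1}$. Therefore $D_{t+1}=(Z-D_t)^{-1}D_tZ^{-1}$. All $D_t$ are thus invertible, and

$$D_{t+1}^{-1}=ZD_t^{-1}Z-Z.$$

Since $N=ZNZ-Z$, we obtain $D_t^{-1}-N=Z^tKZ^t$. This proves (5), the loss formula being the trace of the first equation in (4). As $D_t\to0$, the matrix $D_t^{-1}-N$ is eventually positive definite, so $K\succ0$.

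**Convergence.** We have $R_tR_t^\top\preceq D_t\preceq Z^{-t}K^{-1}Z^{-t}$, which gives the rate. The increments of $W_t$ and $V_t$ are $O(\|R_t\|_F)$, so the iterates converge to a zero of $f$.

At that point the Hessian is $\mathcal J^*\mathcal J$, where $\mathcal J(\dot W,\dot V)=\dot WV+W\dot V$. On $p\times d$ matrices, $\mathcal J\mathcal J^*$ is left multiplication by $I+S_\infty$. This proves (iii). □

## C PROOFS FOR SECTION 3

For $d=1$, the formulas of Section 2.1 give

$$\|r_t\|^2=2f_t,\qquad a_t^2=1+r_t^\top S_{t+1}r_t,\qquad a_tr_{t+1}=-S_{t+1}r_t. \tag{11}$$

Since $r_tr_t^\top\preceq S_t\preceq S_0$, we have $2f_t\le\Lambda_0$ and $1\le a_t^2\le1+\Lambda_0^2$.

No eigenvector of any $S_t$ is orthogonal to $r_t$. Indeed, by (11), an eigenvector of $S_{t+1}$ orthogonal to $r_{t+1}$ is orthogonal to $r_t$. It is then an eigenvector of $S_t$, and induction contradicts genericity. In particular, each $S_t$ has simple spectrum and $g_t\ne0$.

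*Proof of Theorem 2.* Define the rational function

$$F_t(z):=\frac{1+r_t^\top(z-S_t)^{-1}r_t}{z}.$$

The Sherman–Morrison formula gives $r_t^\top(z-S_{t+1})^{-1}r_t=1-1/(zF_t)$. Using (11) and $\frac{\lambda^2}{z-\lambda}=\frac{z^2}{z-\lambda}-z-\lambda$, we find

$$a_t^2(zF_{t+1}-1)=z^2-\frac z{F_t}-2f_tz-(a_t^2-1).$$

This rearranges to

$$\frac1{F_t(z)}+a_t^2F_{t+1}(z)=E(z)-b_t. \tag{12}$$

By the Schur complement formula, $\widehat F_t(z):=\langle e_t,(E(z)-J_t)^{-1}e_t\rangle$ satisfies the same recursion. Both functions are $O(1/|z|)$ at infinity, uniformly in $t$, and

$$F_t-\widehat F_t=a_t^2F_t\widehat F_t\,(F_{t+1}-\widehat F_{t+1}).$$

Iterating this identity shows that $F_t=\widehat F_t$ for large $|z|$.

The map $E$ sends $\{|z|>1\}$ conformally onto $\mathbb C\setminus[0,4]$. Hence the Stieltjes transform of the spectral measure of $J_T$ extends meromorphically to $\mathbb C\setminus[0,4]$. Its poles are the points $E(\lambda)$ for eigenvalues $\lambda>1$ of $S_T$, with residues $E'(\lambda)\langle u,r_T\rangle^2/\lambda>0$. Since all $a_t$ are positive, $e_T$ is cyclic for $J_T$. The claim follows by Stieltjes inversion. □

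*Proof of Proposition 3.* (i) Taking determinants in (9) gives $a_t^2=\det S_{t+1}/\det S_{t+2}$. Thus

$$2\sum_{t<T}\log a_t=\log\det S_1-\log\det S_{T+1}.$$

Let $\phi(x)=\operatorname{arccosh}(x/2)$. This function is increasing and concave on $[2,\infty)$, and $\phi(\lambda+1/\lambda)=|\log\lambda|$.

By (10), $C$ is a positive rank-one perturbation of $S_{t+1}+S_{t+1}^{-1}$. By interlacing, the intervals between corresponding eigenvalues have disjoint interiors. They lie in $[2,\infty)$ and have total length $2f_t$. Since $\phi'$ decreases,

$$0\le\operatorname{tr}\phi(C)-\operatorname{tr}|\log S_{t+1}|\le\phi(2+2f_t)\le\log(2+\Lambda_0).$$

Apply this at $t=0$ and $t=T$, and use $\log\det S=2\operatorname{tr}\log_+S-\operatorname{tr}|\log S|$. This proves (6).

(ii) For $t\ge T_1-1$, we have $F_t(y)>0$ because $y>\Lambda_t$. We also have $F_t(-1)<0$ because $r_tr_t^\top\prec I+S_t$. Therefore the four numbers

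$$u_{1,t}=\frac4{BF_t(y)},\quad u_{2,t}=\frac{4a_t^2F_{t+1}(y)}B,\quad u_{3,t}=\frac{-4}{BF_t(-1)},\quad u_{4,t}=\frac{-4a_t^2F_{t+1}(-1)}B$$

are positive. Their definitions and (12), evaluated at $z=y$ and $z=-1$, give

$$\sum_{j=1}^4u_{j,t}=4,\qquad u_{3,t}+u_{4,t}=\frac{4b_t}B,\qquad u_{2,t}u_{1,t+1}=u_{4,t}u_{3,t+1}=\Big(\frac{4a_t}B\Big)^2. \tag{13}$$

In particular, all of them are below 4. Applying (13) at $t=T_1-1$ gives $u_{1,T_1},u_{3,T_1}\ge4/B^2$.

For $0<u\le4$ we have $(u-1)^2/8\le u-1-\log u$. Sum this inequality and telescope using (13):

$$\frac18\sum_{t=T_1}^{T_2-1}\sum_{j=1}^4(u_{j,t}-1)^2\le4\sum_{t=T_1}^{T_2-1}\log\frac B{4a_t}+\log\frac{u_{1,T_2}u_{3,T_2}}{u_{1,T_1}u_{3,T_1}}.$$

The last term is at most $4\log B$. Since a geometric mean lies between its two arguments, (13) also gives

$$\Big(\frac{4a_t}B-1\Big)^2\le(u_{2,t}-1)^2+(u_{1,t+1}-1)^2,\qquad\Big(\frac{4b_t}B-2\Big)^2\le2(u_{3,t}-1)^2+2(u_{4,t}-1)^2.$$

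Summing these over $T_1\le t\le T_2-2$ proves (7). □

*Proof of Lemma 4.* Write a tangent direction as $(\alpha v_t^\top+X,\ w)$, where $Xv_t=0$ and $w\perp v_t$. Its squared norm is $\|\alpha\|^2+\|X\|_F^2+\|w\|^2$. At the displaced point,

$$2f=\frac{\|r_t+\alpha+W_{t+1}w+Xw\|^2}{1+\|w\|^2}.$$

The Hessian form is therefore

$$\|\alpha+W_{t+1}w\|^2+2r_t^\top Xw-2f_t\|w\|^2.$$

For $\kappa>1$, subtract $\kappa$ times the squared norm and maximize over $\alpha$ and $X$. The result is

$$\frac\kappa{\kappa-1}\|W_{t+1}w\|^2+\Big(\frac{2f_t}\kappa-2f_t-\kappa\Big)\|w\|^2.$$

This is nonpositive for every $w\perp v_t$ exactly when $\Lambda_{t+1}\le\kappa-1+2f_t(1-1/\kappa)^2$. The right side increases from 0 to infinity on $\kappa>1$, which proves the lemma. □

## D PROOFS FOR SECTION 4

Let $\nu(d\lambda)=\varrho(\lambda)d\lambda$, and let $\widehat\nu$ be the image of $\nu|_{(1,\infty)}$ under $E$.

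### D.1 THE LIMIT CURVE

**Monotonicity.** Since $E(\lambda)-E(x)=(\lambda-x)(\lambda-1/x)/\lambda$, definition (8) reads

$$\Theta(x)=\int_{\xi>E(x)}\sqrt{\frac{\xi}{\xi-E(x)}}\ \widehat\nu(d\xi). \tag{14}$$

In the variable $w=\sqrt{E(\lambda)}$, the measure $\nu|_{(1,\infty)}$ has density $h(w)=2\lambda^{3/2}\varrho(\lambda)/(\lambda-1)$. For $1<\lambda<\lambda_+$, its square is proportional to

$$\frac\lambda{\lambda-1}\cdot\frac{\lambda-\lambda_-}{\lambda-1}\cdot(\lambda_+-\lambda).$$

All three factors are positive and decreasing, because $\lambda_-<1$. A change of variables gives

$$\Theta(x)=\int_0^\infty h\big(\sqrt{E(x)+u^2}\big)\,du.$$

So $\Theta$ is continuous and strictly decreasing, with $\Theta(\lambda_+)=0$.

For fixed $\epsilon>0$ and $x\downarrow1$,

$$\int_x^{1+\epsilon}\frac{d\lambda}{\sqrt{(\lambda-x)(\lambda-1/x)}}=\log\frac1{x-1}+O(1),$$

while the part of (8) beyond $1+\epsilon$ stays bounded. Hence $\Theta(x)\sim2\varrho(1)\log\frac1{x-1}$. Thus $\Theta$ maps onto $[0,\infty)$, and

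$$\log\frac1{\ell(\tau)}\sim\frac{\tau}{\varrho(1)}\qquad(\tau\to\infty). \tag{15}$$

**Decomposition into arcsine laws.** Put $B(\tau):=E(\Lambda(\tau))=4+4\ell(\tau)$. Let $\omega_B$ be the arcsine law on $[0,B]$, with density $1/(\pi\sqrt{\xi(B-\xi)})$. We claim that

$$\widehat\nu=\int_0^\infty\omega_{B(\tau)}\,d\tau\qquad\text{on }(4,\infty). \tag{16}$$

For $0<\zeta<B$,

$$\omega_B\big((\zeta,\infty)\big)=\frac2\pi\arccos\sqrt{\frac\zeta B}=\int_\zeta^B\frac{\sqrt\zeta\,dw}{\pi w\sqrt{w-\zeta}}.$$

The set $\{\tau:B(\tau)>E(x)\}$ has length $\Theta(x)$. By (14) and Tonelli's theorem, for $\zeta>4$ the right side of (16) gives $(\zeta,\infty)$ the mass

$$\int_{\xi>\zeta}\widehat\nu(d\xi)\int_\zeta^\xi\frac{\sqrt{\zeta\xi}\,dw}{\pi w\sqrt{(w-\zeta)(\xi-w)}}.$$

The inner integral equals 1, as the substitution $w\mapsto1/w$ shows. This proves (16).

We use the classical potential of the arcsine law (Saff & Totik, 1997):

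$$\int\log|\xi-\zeta|\,\omega_B(d\zeta)=\log\frac B4+\begin{cases}0,&0\le\xi\le B,\\ \operatorname{arccosh}(2\xi/B-1),&\xi>B.\end{cases} \tag{17}$$

The potential of $\omega_4$ vanishes on $[0,4]$ and equals $\log\lambda$ at $E(\lambda)$ for $\lambda>1$. By Fubini's theorem and (17), its integral against $\omega_B$ is $\log(B/4)$ whenever $B\ge4$. Integrating it against (16) therefore gives

$$\int\log_+\lambda\ \nu(d\lambda)=\int_0^\infty\log\frac{B(\tau)}4\,d\tau. \tag{18}$$

### D.2 THE INITIAL SPECTRUM

Let $\lambda_i,u_i$ be the eigenvalues and unit eigenvectors of $S_0$. The initialization is almost surely generic. Apart from this, randomness enters only through the next lemma.

**Lemma 7.** *Almost surely:*

*(a) the empirical law of the $\lambda_i$ converges weakly to $\nu$, and $\Lambda_0\to\lambda_+$;*

*(b) for all large $p$ and all $i$, $\langle u_i,r_0\rangle^2\ge\lambda_in^{-8}$;*

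*(c)* $\displaystyle\lim_{\delta\to0}\ \limsup_{p\to\infty}\ \max_{i:\lambda_i\ge1}\ \frac1p\sum_{j\ne i}\log_+\frac\delta{|\lambda_i-\lambda_j|}=0.$

*Proof.* Part (a) consists of the theorems of Marchenko & Pastur (1967) and Geman (1980), in their standard almost sure form.

For (b), we have $\langle u_i,r_0\rangle^2=\lambda_i\langle\tilde u_i,v_0\rangle^2$, where the right singular vector $\tilde u_i$ is uniform on the sphere up to sign. One coordinate of such a vector has density $O(\sqrt n)$. The failure probability is thus $O(pn^{-7/2})$, which is summable.

For (c), label the eigenvalues in random order. Their joint density is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-pQ_p(\lambda_i)}$ (Muirhead, 1982), where

$$Q_p(\lambda)=\frac{n\lambda}{2p\sigma^2}-\frac{n-p-1}{2p}\log\lambda.$$

The functions $Q_p$ are uniformly Lipschitz on $[1,\lambda_++2]$. Put $U_i(x)=\frac1p\sum_{j\ne i}\log|x-\lambda_j|$. Given the other eigenvalues, $\lambda_i$ has density $e^{p(U_i-Q_p)}/\mathcal Z_i$ for a normalizing constant $\mathcal Z_i$.

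The probability that $\lambda_i$ lands at a point of $[1,\lambda_++1]$ where this density is below $p^{-3}$ is at most $\lambda_+p^{-3}$. By a union bound and Borel–Cantelli, this eventually happens for no $i$.

For fixed $\epsilon\in(0,1)$, Jensen's inequality gives

$$\log\mathcal Z_i\ge\log\epsilon+\frac p\epsilon\int_{\lambda_i}^{\lambda_i+\epsilon}(U_i-Q_p)\,dx.$$

Consequently, uniformly over $\lambda_i\ge1$,

$$U_i(\lambda_i)\ge\frac1\epsilon\int_{\lambda_i}^{\lambda_i+\epsilon}U_i(x)\,dx-O(\epsilon)-o(1).$$

The logarithmic kernel averaged over an interval of length $\epsilon$ is jointly continuous. By (a), we may therefore replace $U_i$ on the right by $U^\nu(x):=\int\log|x-\lambda|\,\nu(d\lambda)$, with a uniform $o(1)$ error. Since $U^\nu$ is continuous on $[1,\infty)$ and $\epsilon$ is arbitrary, $U_i(\lambda_i)\ge U^\nu(\lambda_i)-o(1)$.

Now write

$$\log_+\frac\delta{|x|}=\log\max(|x|,\delta)-\log|x|, \tag{19}$$

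and apply (a) to the first term, which is continuous. For $\delta\le1/2$, the upper limit in (c) is at most

$$\sup_{x\ge1}\int\log_+\frac\delta{|x-\lambda|}\,\nu(d\lambda).$$

This is $O(\delta)$, because $\varrho$ is bounded on $[1/2,\infty)$. □

We fix a realization on which these properties hold. The rest of the argument is deterministic.

### D.3 AN UPPER BOUND ON THE TOP EIGENVALUE

**Lemma 8.** *If $T=T_p$ satisfies $\liminf T/p\ge\tau$, then $\limsup\Lambda_T\le\Lambda(\tau)$.*

*Proof.* The case $\tau=0$ follows from Lemma 7(a). By continuity of $\Lambda(\cdot)$, we may then assume $\liminf T/p>\tau>0$. Put $B=B(\tau)$, fix $\epsilon>0$, and define

$$\mu:=\int_0^\tau\omega_{B(s)}\,ds.$$

This measure has mass $\tau$, and by (16) it agrees with $\widehat\nu$ on $(B,\infty)$. By (17), its potential $U(\xi)=\int\log|\xi-\zeta|\,\mu(d\zeta)$ equals a constant $U_0$ on $[0,B]$. Since $B(\cdot)$ is continuous, there is $\gamma>0$ such that $U\ge U_0+\gamma$ on $[B+\epsilon,\infty)$.

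*Test polynomials.* By Theorem 2, the spectrum of $J_0$ outside $[0,B]$ consists of the points $\xi_j=E(\lambda_j)$ with $\lambda_j>\Lambda(\tau)$. Form a set $\mathcal X$ from these points and $\lfloor p\,\mu([0,B])\rfloor$ equally spaced quantiles of $\mu|_{[0,B]}$. The counting measure of $\mathcal X$, divided by $p$, converges weakly to $\mu$. In particular, $|\mathcal X|<T$ for large $p$.

For each $\xi_i\ge B+\epsilon$, let

$$P_i(\xi):=\prod_{\zeta\in\mathcal X\setminus\{\xi_i\}}(\xi-\zeta).$$

For fixed $\delta>0$, uniformly in $i$ and in bounded $\xi$,

$$\frac1p\sum_{\zeta\in\mathcal X\setminus\{\xi_i\}}\log\max(|\xi-\zeta|,\delta)\longrightarrow U_\delta(\xi):=\int\log\max(|\xi-\zeta|,\delta)\,\mu(d\zeta).$$

As $\delta\downarrow0$, Dini's theorem shows that $U_\delta\downarrow U_0$ uniformly on $[0,B]$. Hence

$$\max_{[0,B]}|P_i|\le e^{pU_0+o(p)}.$$

To bound $|P_i(\xi_i)|$ from below, use (19) with $\delta<\epsilon$. The only zeros within $\delta$ of $\xi_i$ are points $\xi_j$, and these satisfy $|\xi_i-\xi_j|\ge(1-\Lambda(\tau)^{-2})|\lambda_i-\lambda_j|$. Lemma 7(c) and $U_\delta\ge U$ give, uniformly in $i$,

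$$|P_i(\xi_i)|\ge e^{p(U_0+\gamma)-o(p)}.$$

*Localization.* Let $\psi_i$ be the unit eigenvector of $J_0$ for $\xi_i$. The polynomial $P_i$ vanishes on the spectrum outside $[0,B]\cup\{\xi_i\}$. Therefore

$$P_i(J_0)e_0=P_i(\xi_i)\langle\psi_i,e_0\rangle\psi_i+\chi_i,\qquad\|\chi_i\|\le\max_{[0,B]}|P_i|.$$

The left side vanishes in all coordinates $t\ge T$, because $J_0$ is tridiagonal and $\deg P_i<T$. Theorem 2 and Lemma 7(b) give $|\langle\psi_i,e_0\rangle|\ge e^{-o(p)}$. Thus the restriction of $\psi_i$ to $t\ge T$ has norm at most $e^{-\gamma p+o(p)}$.

For every unit vector $\varphi$ supported on $t\ge T$, it follows that

$$\langle\varphi,J_T\varphi\rangle=\langle\varphi,J_0\varphi\rangle\le B+\epsilon+\|J_0\|\sum_{\xi_i\ge B+\epsilon}\langle\varphi,\psi_i\rangle^2\le B+\epsilon+o(1).$$

By Theorem 2, either $\Lambda_T\le1$ or $E(\Lambda_T)\le B+\epsilon+o(1)$. Letting $\epsilon\to0$ proves the lemma. □

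### D.4 PROOF OF THEOREM 5

**The speed limit is attained.** The matrices $S_0$ and $S_1$ differ by rank one, so they have the same limiting spectral law. Combining (6), Lemma 8 and (18) gives, for every $L>0$,

$$\liminf_{p\to\infty}\frac1p\sum_{t<Lp}\log a_t\ge\int_0^\infty\log\frac{B(\tau)}4\,d\tau-\log\Lambda(L). \tag{20}$$

Divide $[0,L)$ into intervals of equal length $\delta\le1$. On the window of steps $t\ge1$ with $j\delta p\le t<(j+1)\delta p$, apply (7) with $y_j=\Lambda(j\delta)+\delta$ and $B_j=E(y_j)$. Lemma 8 verifies its hypothesis for large $p$.

Sum over the windows and divide by $p$. The boundary terms contribute $o(1)$. By (20), the upper limit of the right side is at most

$$\delta\sum_j\log\frac{B_j}4-\int_0^\infty\log\frac{B(\tau)}4\,d\tau+\log\Lambda(L).$$

As $\delta\to0$, the step function with values $B_j$ converges uniformly to $B(\cdot)$ on $[0,L)$. The coefficients $a_t,b_t$ are uniformly bounded, and $B_j\le\bar B:=E(\lambda_++1)$. Hence

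$$\limsup_{p\to\infty}\frac1p\sum_{t<Lp}\Big[\Big(a_t-\frac{B(t/p)}4\Big)^2+\Big(b_t-\frac{B(t/p)}2\Big)^2\Big]\le4\bar B^2\log\Lambda(L).$$

The left side is nondecreasing in $L$, while the right side tends to zero as $L\to\infty$. So the left side is zero for every $L$. Since $B=4+4\ell$, this says that

$$\frac1p\sum_{t<Lp}\Big[\big(a_t-1-\ell(t/p)\big)^2+4\big(f_t-\ell(t/p)\big)^2\Big]\longrightarrow0. \tag{21}$$

**Part (i).** Suppose that $\Lambda_{\lfloor\tau p\rfloor}<y$ along a subsequence, where $1<y<\Lambda(\tau)$. Apply (7) with this $y$ to the following $\lfloor\delta p\rfloor$ steps. Together with (21), it yields

$$\int_\tau^{\tau+\delta}\log\frac{B(s)}4\,ds\le\delta\log\frac{E(y)}4.$$

This is false for small $\delta$, because $E(y)<B(\tau)$. With Lemma 8, we conclude that $\Lambda_{\lfloor\tau p\rfloor}\to\Lambda(\tau)$ for every $\tau\ge0$. The convergence is locally uniform, because the functions are monotone and the limit is continuous.

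Next, (6), (18) and (21) give

$$\frac1p\operatorname{tr}\log_+S_{\lfloor Lp\rfloor}\longrightarrow\int_L^\infty\log(1+\ell)\,d\tau>0.$$

The eigenvalues are bounded, so a positive fraction of them exceed 1 at this step. The same holds at all earlier steps, since $S_t$ decreases.

**Part (ii).** By (21) and Markov's inequality, there is $\epsilon_p\to0$ such that the summand in (21) exceeds $\epsilon_p$ at only $o(p)$ steps. Let $\mathcal T_p$ consist of the steps $t\le Lp$ for which it is at most $\epsilon_p$ at both $t$ and $t+1$.

On this set, $f_t=\ell+o(1)$ and

$$\|g_t\|^2=a_t^2-1+2f_t=4\ell+\ell^2+o(1).$$

Also $f_t-f_{t+1}=o(1)$, and $\ell\ge\ell(L)>0$. Identity (3) therefore gives $\tilde\lambda^t=2+o(1)$. The claim about $\kappa_t$ follows from Lemma 4 and part (i).

**Part (iii).** For $t\ge1$, equations (9) and (11) give

$$S_{t+1}^{-1}r_t=-\big(S_t^{-1}+r_{t-1}r_{t-1}^\top\big)\frac{S_tr_{t-1}}{a_{t-1}}=-a_{t-1}r_{t-1}.$$

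With (10), this yields

$$(C+2I)r_t=-a_tr_{t+1}+b_tr_t-a_{t-1}r_{t-1}. \tag{22}$$

Fix $B>B(\tau_0)$ and $\epsilon>0$. By Lemma 8 and Theorem 2, there is $\tau'\in(0,\tau_0)$ such that, for large $p$, $J_T\preceq BI$ for every $T\ge\tau'p$.

Let $\Pi$ be the spectral projector of $C+2I$ onto $[B+\epsilon,\infty)$. Put

$$\varphi_t=(-1)^t\Pi r_t,\qquad \Phi_T=\sum_{t\ge T}\|\varphi_t\|^2\le\operatorname{tr}S_0\le p\Lambda_0.$$

Apply $(-1)^t\Pi$ to (22), take the inner product with $\varphi_t$, and sum over $t\ge T$. Using $J_T\preceq BI$ in each coordinate, we obtain for $T\ge\tau'p$

$$(B+\epsilon)\Phi_T\le B\Phi_T+a_{T-1}\|\varphi_{T-1}\|\,\|\varphi_T\|.$$

Since $\|\varphi_T\|^2\le\Phi_T$, it follows that

$$\epsilon^2\Phi_T\le(1+\Lambda_0^2)(\Phi_{T-1}-\Phi_T).$$

Thus $\Phi_T$ decays geometrically, with a ratio bounded away from 1 uniformly in $p$. In particular, $\sup_{t\ge\tau_0p}\|\Pi r_t\|\to0$.

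On the other hand, (10) gives $r_tr_t^\top\preceq C-2I$, and so $\|(I-\Pi)r_t\|^2\le B+\epsilon-4$. Letting $B\downarrow B(\tau_0)$ and $\epsilon\downarrow0$ proves

$$\sup_{t\ge\tau_0p}2f_t\le4\ell(\tau_0)+o(1).$$

This holds for every $\tau_0>0$. Hence $\limsup 2f_t\le4\ell(\tau)$ along any sequence with $t/p\to\tau>0$. Lemma 4 and part (i) then give

$$\liminf\kappa_t\ge1+\Lambda(\tau)-4\ell(\tau)=3-\frac1{\Lambda(\tau)}.$$

Compactness of $[\tau_0,L]$ makes the bound uniform. □

### D.5 PROOF OF COROLLARY 6

The gradient norms are uniformly bounded, so the steps outside $\mathcal T_p$ contribute $o(p)$ to the denominator in (3). Part (i) now follows from Theorem 5(ii).

For $0<\varepsilon<\ell(0)$, parts (ii) and (iii) of Theorem 5 give, respectively, the lower and upper bounds in

$$\ell^{-1}(\varepsilon)\le\liminf_{p\to\infty}\frac{T_\varepsilon}p\le\limsup_{p\to\infty}\frac{T_\varepsilon}p\le\ell^{-1}(\varepsilon/2).$$

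By (15), both ends are asymptotic to $\varrho(1)\log(1/\varepsilon)$ as $\varepsilon\to0$. □
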